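\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{coro}[theorem]{\bf Corollary}
\newtheorem{defn}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}
\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bx{{\bf x}}
\def\bz{{\bf z}}
\def\cH{{\cal H}}
\def\cE{{\cal E}}
\def\cW{{\cal W}}
\def\cS{{\cal S}}
\def\cA{{\cal A}}
\def\KL{{\rm KL}}
\def\tr{{\rm tr}\,}
\def\eps{\varepsilon}

\begin{document}
\title{\bf The Price of Misspecification in Multi-task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning rates are commonly derived by splitting the error into an approximation error and a sampling error. For one task and a convex hypothesis space of moderate size, the sampling error has the same order as the minimax error under correct specification. We show that this fails for many tasks, and we determine by how much. Suppose that a convex hypothesis space can be learned at the rate $n^{-a}$, for every input distribution, whenever it contains the regression function. Then its sampling error is $O(n^{-a/(4-3a)})$ for any number of tasks, and this exponent is optimal. In particular, well-specified and agnostic learnability of convex spaces are equivalent, uniformly in the number of tasks. With $m$ tasks, a parametric rate $D/n$ becomes $D\min(m,D)/n$. For the unit ball of an arbitrary matrix-valued kernel and $1/2\le a\le1$, the optimal bound is $\min\{m^{2a-1}n^{-a},n^{-1/(3-2a)}\}$, and regularization networks attain it. Thus the number of tasks does degrade the learning rate, but its effect saturates.
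\end{abstract}

\section{Introduction}

A learning algorithm selects a prediction function with the help of a hypothesis space $\cH$, which seldom contains the regression function $f_\rho$. The theory of Cucker, Smale and Zhou \cite{CS,SZ} deals with this by an error decomposition. The approximation error is the distance from $f_\rho$ to its best approximation $f_\cH$ in $\cH$. The sampling error measures how well $f_\cH$ is recovered from $n$ data. It is natural to compare the sampling error with the error of the best algorithm that is promised $f_\rho\in\cH$.

For a single task, the comparison is classical. If $\cH$ is convex and its uniform entropy at scale $\delta$ is of order $\delta^{-p}$ with $p<2$, then both errors are of order $n^{-2/(2+p)}$ \cite{LRS,RST,YB}. Qualitatively, learning with noise and agnostic learning are both governed by the fat-shattering dimension \cite{ABCH,BLW}. General reductions between learning models are developed in \cite{HKLM}. For a fixed number $m$ of tasks, agnostic learnability reduces to that of the individual tasks \cite{RSubT}, with bounds that deteriorate as $m$ grows.

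Gui and Zhang \cite{GZ} asked how far the theory of Cucker, Smale and Zhou extends to multi-task learning, and how $m$ influences the learning rate. For regularization networks with matrix-valued kernels \cite{MP}, they proved an upper bound that grows with $m$. Optimal rates are known for trace class kernels \cite{CD} and for separable kernels \cite{LMMG,MSMGL}, in the worst case over a prescribed decay of eigenvalues. These results do not say whether, for a given $\cH$, the error decomposition itself loses anything when there are many tasks.

We answer this question. Suppose that $\cH$ is convex and can be learned at the rate $Dn^{-a}$ under correct specification. Then the largest possible sampling error is as follows, up to absolute constants and once $n$ is large enough.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l}
hypothesis space & largest possible sampling error\\ \hline
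convex, any number of tasks, $0<a\le 1$ & $(D^2n^{-a})^{1/(4-3a)}$\\
convex, $m$ tasks, $a=1$ & $D\min(m,D)/n$\\
unit ball of a kernel, $m$ tasks, $\frac12\le a\le1$ & $\min\{Dm^{2a-1}n^{-a},\ (D^2/n)^{1/(3-2a)},\ n^{-1/2}\}$
\end{tabular}
\end{center}
No assumption on entropy, eigenvalues or separability is made. To our knowledge, even the existence of a comparison that is independent of $m$ is new.

The loss has a simple cause. When the model is correct, tasks that contribute little to the error can reveal much about the others, and an algorithm may give them a large weight, as in generalized least squares \cite{Zellner}. Misspecification takes this information away. Our main work is to limit how much of it there can be. We average a family of functions in $\cH$ over most of its parameters, until all that one input reveals about the others can be hidden by bounded noise. Random selection of an almost diagonal subsystem goes back at least to \cite{BT}, and it was recently applied to operator-norm leverage scores in \cite{BKLM}. We combine it with the Fourier expansion on the discrete cube \cite{OD}.

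Section 2 defines the errors and bounds them by an offset complexity. Section 3 proves a converse and characterizes learnability. Section 4 treats regularization networks, constructs the extremal examples, and states the final rates.

\section{Multi-task Learning with Convex Hypothesis Spaces}

Let $X$ be a compact metric space and $Y=\bR^m$. We write $\|\cdot\|_2$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. They never depend on $m$.

The data $\bz=\{(x_i,y_i):1\le i\le n\}$ are drawn independently from a probability measure $\rho$ on $X\times Y$. We always assume
\begin{equation}\label{bounded}
\|y\|_2\le 2\quad\mbox{almost surely}.
\end{equation}
The assumption $\|y\|_\infty\le M$ of \cite{GZ} implies (\ref{bounded}) after the outputs are divided by $M\sqrt m/2$. Our squared errors thus correspond to errors per task. Let $\rho_X$ be the marginal of $\rho$, and set
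$$
f_\rho(x)=\bE[y|x],\qquad \|f\|_\rho^2=\int_X\|f(x)\|_2^2d\rho_X,\qquad \cE(f)=\int_{X\times Y}\|f(x)-y\|_2^2d\rho.
$$
Recall that $\cE(f)-\cE(f_\rho)=\|f-f_\rho\|_\rho^2$.

\begin{defn}
A {\bf hypothesis space} is a nonempty compact convex subset $\cH$ of $C(X,Y)$ such that $\|f(x)\|_2\le1$ for all $f\in\cH$ and $x\in X$. We denote by $f_\cH$ a minimizer of $\cE$ over $\cH$. It is unique $\rho_X$-almost everywhere.
\end{defn}

\begin{defn}
The {\bf well-specified error}, the {\bf sampling error} and the {\bf agnostic error} of $\cH$ are
$$
\begin{aligned}
\cW_n&=\sup_\mu\ \inf_{f_\bz}\ \sup_{\rho_X=\mu,\ f_\rho\in\cH}\bE\|f_\bz-f_\rho\|_\rho^2,\\
\cS_n&=\sup_\mu\ \inf_{f_\bz}\ \sup_{\rho_X=\mu}\bE\|f_\bz-f_\cH\|_\rho^2,\\
\cA_n&=\inf_{f_\bz}\ \sup_\rho\ \bigl(\bE\,\cE(f_\bz)-\cE(f_\cH)\bigr).
\end{aligned}
$$
Here $\mu$ ranges over the probability measures on $X$, and the infima are over all learning algorithms. The output $f_\bz$ need not lie in $\cH$.
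\end{defn}

The only difference between $\cW_n$ and $\cS_n$ is the promise $f_\rho\in\cH$. In both, the algorithm may depend on the marginal, while in $\cA_n$ it may not. Clearly $\cW_n\le\min(1,\cS_n,\cA_n)$. We shall connect the three errors through a vector-valued version of the offset Rademacher complexity of \cite{LRS}. Throughout, $\sigma_i$ are independent uniform signs.

\begin{defn}
The {\bf offset complexity} of $\cH$ is
\begin{equation}\label{offset}
\Gamma_n=\sup\ \bE_\sigma\max_{h\in\cH-f_0}\frac1n\sum_{i=1}^n\Bigl(\sigma_i\langle u_i,h(x_i)\rangle-\|h(x_i)\|_2^2\Bigr),
\end{equation}
where the supremum is over $f_0\in\cH$, $x_i\in X$, and $u_i\in Y$ with $\|u_i\|_2\le1$.
\end{defn}

Each summand is at most $1/4$, so $\Gamma_n\le1/4$. If $\|u_i\|_2\le M$ with $M\ge1$, then the expectation in (\ref{offset}) is at most $M^2\Gamma_n$, because $h/M\in\cH-f_0$ by convexity.

The next theorem adapts known arguments. Its second algorithm appends the new input to the data with output zero, an idea from \cite{FW,Vovk}.

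\begin{theorem}\label{upper}
For every hypothesis space, $\cS_n\le200\,\Gamma_n$ and $\cA_n\le144\,\Gamma_{n+1}$.
\end{theorem}
\begin{proof}
Let $\langle\cdot,\cdot\rangle_\bz$ and $\langle\cdot,\cdot\rangle_\rho$ denote the averages of the inner product of $Y$ over the data and over $\rho$. Let $f_\bz$ minimize
$$
\tfrac12\|f\|_\rho^2+\tfrac12\|f\|_\bz^2-2\langle f,y\rangle_\bz
$$
over $\cH$. Put $h=f_\bz-f_\cH$, $\xi=2y-f_\cH(x)$ and $\Delta(h)=\langle h,\xi\rangle_\bz-\langle h,\xi\rangle_\rho$. The first order condition for $f_\bz$, in the direction of $f_\cH$, reads
$$
\|h\|_\rho^2+\|h\|_\bz^2+2\langle h,f_\cH-y\rangle_\rho\le\Delta(h).
$$
The third term is nonnegative by the first order condition for $f_\cH$. Hence
$$
\|h\|_\rho^2\le\cE(f_\bz)-\cE(f_\cH)\le\Delta(h)\le2\Delta(h)-\|h\|_\rho^2-\|h\|_\bz^2.
$$
Take the supremum over $h\in\cH-f_\cH$ and then the expectation. By Jensen's inequality, we may replace the averages over $\rho$ by averages over an independent copy $\bz'$ of $\bz$. Exchanging the $i$-th points of $\bz$ and $\bz'$ changes the sign of the $i$-th linear term and preserves the quadratic terms. Therefore,
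$$
\bE\|f_\bz-f_\cH\|_\rho^2\le2\,\bE\max_{h\in\cH-f_\cH}\frac1n\sum_{i=1}^n\Bigl(\sigma_i\langle2\xi_i,h(x_i)\rangle-\|h(x_i)\|_2^2\Bigr)\le200\,\Gamma_n,
$$
since $\|2\xi_i\|_2\le10$.

For the second bound, let $(x_0,y_0)$ be a further sample from $\rho$. Let $\Pi$ be the metric projection of $Y^{n+1}$ onto the convex set $\{(f(x_i))_{i=0}^n:f\in\cH\}$, and put
$$
w=\Pi\bigl((y_i)_i\bigr),\qquad v=\Pi\bigl(((1+\sigma_i)y_i)_i\bigr),\qquad h=v-w.
$$
The prediction $f_\bz(x_0):=\bE_\sigma[v_0\,|\,\sigma_0=-1]$ does not use $y_0$. By Jensen's inequality and exchangeability,
$$
(n+1)\bE\,\cE(f_\bz)\le\bE\sum_{i=0}^n(1-\sigma_i)\|v_i-y_i\|_2^2=\bE\sum_{i=0}^n\|w_i-y_i\|_2^2+\bE R,
$$
where $R=\sum_i(1-\sigma_i)(2\langle h_i,w_i-y_i\rangle+\|h_i\|_2^2)$. The first term is at most $(n+1)\cE(f_\cH)$. The first order conditions for $w$ and $v$ give
$$
\|h\|_2^2\le\langle h,w-y\rangle+\|h\|_2^2\le\sum_i\sigma_i\langle h_i,y_i\rangle.
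$$
Consequently,
$$
R\le2\sum_i\sigma_i\langle h_i,2y_i-w_i\rangle\le\sum_i\Bigl(\sigma_i\langle h_i,5y_i-2w_i\rangle-\|h_i\|_2^2\Bigr).
$$
As $w$ does not depend on $\sigma$ and $\|5y_i-2w_i\|_2\le12$, we get $\bE R\le144(n+1)\Gamma_{n+1}$.
\end{proof}

\section{Characterizing Learnability by Dominant Cubes}

We now show that a large offset complexity forces a large well-specified error. Let $\KL$ denote the Kullback--Leibler divergence. For two random signs with means $t,t'\in[-1/2,1/2]$, comparison with the $\chi^2$-divergence gives
\begin{equation}\label{signs}
\KL\le\tfrac43(t-t')^2.
\end{equation}
For a sign vector $\theta$, let $\theta^i$ be obtained by flipping its $i$-th entry. For any vector $t$ and index set $A$, write $t_A=\prod_{i\in A}t_i$. We need the following form of Assouad's lemma \cite{Assouad}.

\begin{lemma}\label{assouad}
Let $\Theta$ contain at least $15/16$ of the points of $\{-1,1\}^d$. To each $\theta\in\Theta$ attach a probability measure $\rho_\theta$ and vectors $\psi_1(\theta),\dots,\psi_d(\theta)$. Suppose that $\|\psi_i(\theta)-\psi_i(\theta^i)\|_2\ge\delta$ whenever $\theta,\theta^i\in\Theta$, and that
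\begin{equation}\label{klcond}
\sum_{i:\,\theta^i\in\Theta}\KL(\rho_\theta\|\rho_{\theta^i})\le\frac d{8N},\qquad\theta\in\Theta.
\end{equation}
Then all estimators $\hat\psi_i$ based on $N$ samples satisfy $\max_{\theta\in\Theta}\sum_i\bE_\theta\|\hat\psi_i-\psi_i(\theta)\|_2^2\ge d\delta^2/8$.
\end{lemma}
\begin{proof}
At least $\frac78d2^d$ pairs $(\theta,i)$ have $\theta,\theta^i\in\Theta$. For such a pair, the average of the risks of $\hat\psi_i$ at $\theta$ and $\theta^i$ is at least $\frac{\delta^2}4(1-V_{\theta,i})$, where $V_{\theta,i}$ is the total variation distance between the two laws of the data. By the Pinsker and Cauchy--Schwarz inequalities, $\sum V_{\theta,i}\le d2^d/4$. The sum of all the risks is thus at least $\frac5{32}d2^d\delta^2$.
\end{proof}

\begin{defn}
Let $I$ be a finite set and $x_j\in X$ for $j\in I$. A family
$$
g_\theta=\sum_{A\subseteq I}\theta_Ag_A\in\cH,\qquad\theta\in\{-1,1\}^I,
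$$
is a {\bf dominant cube} with {\bf heights} $b_j:=\|g_{\{j\}}(x_j)\|_2>0$ if
$$
\sum_{A\subseteq I,\ A\ne\emptyset,\{j\}}|A|\,\|g_A(x_j)\|_2\le\frac{b_j}2,\qquad j\in I.
$$
\end{defn}

The vectors $g_A(x_j)$ may be linearly independent, in which case a single exact value $g_\theta(x_j)$ determines all of $\theta$. The definition is made so that bounded noise can hide all these vectors at once.

\begin{lemma}\label{cube}
If $\cH$ contains a dominant cube with $|I|=d$, then $\cW_N\ge d/(800N)$ for all $N\ge Z:=\sum_{j\in I}b_j^{-2}$.
\end{lemma}
\begin{proof}
Put $\tau^2=Z/(100N)$, $w_j=b_j^{-2}/Z$ and $L_j=\sum_{A\ne\emptyset}\|g_A(x_j)\|_2$. As $b_j\le1$ and $L_j\le3b_j/2$, we have $\tau L_j\le1/2$. Define $\rho_\theta$ by the following procedure. Draw $j$ with probability $w_j$, then a nonempty $A\subseteq I$ with probability $\|g_A(x_j)\|_2/L_j$, then a sign $s$ with mean $\tau L_j\theta_A$. Return
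$$
x=x_j,\qquad y=g_\emptyset(x_j)+s\,\frac{g_A(x_j)}{\|g_A(x_j)\|_2}.
$$
The function $g_\emptyset$ is the average of the $g_\theta$ and so belongs to $\cH$. Hence (\ref{bounded}) holds, and the regression function $f_\theta=g_\emptyset+\tau(g_\theta-g_\emptyset)$ belongs to $\cH$. The marginal does not depend on $\theta$.

Flipping $\theta_i$ changes the law of $s$ only if $i\in A$. By (\ref{signs}) and the data processing inequality,
$$
\sum_i\KL(\rho_\theta\|\rho_{\theta^i})\le\frac{16}3\tau^2\sum_jw_jL_j\sum_{A}|A|\,\|g_A(x_j)\|_2\le12\tau^2\sum_jw_jb_j^2=\frac{12d}{100N}.
$$
This verifies (\ref{klcond}). Let $\psi_j(\theta)=\sqrt{w_j}f_\theta(x_j)$. By dominance,
$$
\|\psi_j(\theta)-\psi_j(\theta^j)\|_2=2\tau\sqrt{w_j}\Bigl\|\sum_{A\ni j}\theta_Ag_A(x_j)\Bigr\|_2\ge\tau\sqrt{w_j}\,b_j=\frac1{10\sqrt N}.
$$
Since $\|f-f_\theta\|_\rho^2=\sum_j\|\sqrt{w_j}f(x_j)-\psi_j(\theta)\|_2^2$, Lemma \ref{assouad} completes the proof.
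\end{proof}

The following theorem is the main step of the paper.

\begin{theorem}\label{converse}
Suppose $\Gamma_n>2\eps>0$ and put $d=\lceil\sqrt{n\eps}/24\rceil$. Then $\cH$ contains a dominant cube with $|I|=d$ and all heights at least $\eps$. Consequently,
$$
\cW_N\ge\frac d{800N}\quad\mbox{for all }N\ge d/\eps^2.
$$
\end{theorem}
\begin{proof}
Choose $f_0,x_j,u_j$ for which the expectation in (\ref{offset}) exceeds $2\eps$, and let $f_\sigma-f_0$ attain the maximum. Expand $f_\sigma=\sum_A\sigma_A\hat f_A$, where $\hat f_A=\bE\,\sigma_Af_\sigma$, and set
$$
\ell_j=\|\hat f_{\{j\}}(x_j)\|_2\le1,\qquad v_j=\sum_{A\ne\emptyset}\|\hat f_A(x_j)\|_2^2.
$$
By Parseval's identity, the $j$-th summand in (\ref{offset}) has expectation at most $\ell_j-v_j$. Hence $\sum_j(\ell_j-v_j)\ge2n\eps$. Let $J=\{j:\ell_j\ge\max(v_j,\eps)\}$. Each index outside $J$ contributes at most $\eps$, so
$$
\alpha:=\sum_{j\in J}\ell_j\ge n\eps.
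$$
For $j\in J$, define
$$
t_j=\sqrt{\eps/\ell_j}\le1,\qquad b_j=t_j\ell_j=\sqrt{\eps\ell_j}\ge\eps,\qquad q_j=\frac{\ell_j}{12\sqrt\alpha}.
$$
Here $q_j\le1$ because $\ell_j\le\min(1,\alpha)$. Note that $\eta:=\sum_{j\in J}(q_jt_j)^2=\eps/144\le10^{-3}$.

Form a random set $U$ by including each $j\in J$ independently with probability $q_j$, and let
$$
\Lambda_j=\sum_{A\subseteq U,\ A\ne\emptyset,\{j\}}|A|\,t_A\|\hat f_A(x_j)\|_2.
$$
Each $A$ in this sum equals $B$ or $B\cup\{j\}$ for a nonempty $B\subseteq J\setminus\{j\}$. In both cases $|A|t_A\le2|B|t_B$. Moreover, $\sum_{|B|=k}(q_Bt_B)^2\le\eta^k/k!$. The Cauchy--Schwarz inequality therefore gives
$$
\begin{aligned}
\bE[\Lambda_j\,|\,j\in U]&\le2\sum_B|B|\,q_Bt_B\Bigl(\|\hat f_B(x_j)\|_2+\|\hat f_{B\cup\{j\}}(x_j)\|_2\Bigr)\\
&\le2\Bigl(\sum_{k\ge1}\frac{k^2\eta^k}{k!}\Bigr)^{1/2}\sqrt{2v_j}
=\bigl(8\eta(1+\eta)e^\eta v_j\bigr)^{1/2}\le3\sqrt{\eta\ell_j}=\frac{b_j}4.
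\end{aligned}
$$
By Markov's inequality, the set $\{j\in U:\Lambda_j\le b_j/2\}$ has expected cardinality at least $\frac12\sum_jq_j=\sqrt\alpha/24$. For some $U$ it thus has a subset $I$ with $d$ elements.

Put $g_A=t_A\hat f_A$ for $A\subseteq I$. Then $g_\theta=\sum_{A\subseteq I}\theta_Ag_A$ is the expectation of $f_\sigma$ when the signs are independent, with mean $t_i\theta_i$ for $i\in I$ and mean zero otherwise. By convexity, $g_\theta\in\cH$. The heights are the numbers $b_j$. Dominance holds because passing from $U$ to $I$ only removes terms from $\Lambda_j$. The last assertion follows from Lemma \ref{cube}.
\end{proof}

\begin{coro}\label{learnability}
Consider any family of hypothesis spaces, with no bound on the number of tasks. If one of $\cW_n$, $\cS_n$, $\cA_n$, $\Gamma_n$ tends to zero uniformly over the family, then so do the other three.
\end{coro}
\begin{proof}
In view of Theorem \ref{upper}, we only need to pass from $\cW_n$ to $\Gamma_n$. Suppose that for infinitely many $n$, some member of the family has $\Gamma_n>2\eps$. Theorem \ref{converse} with $N=\lceil d/\eps^2\rceil$ gives $\cW_N\ge\eps^2/1600$ for that member, and $N\to\infty$ as $n\to\infty$.
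\end{proof}

Convexity cannot be dropped. Let $X=\{1,\dots,P\}$ and $f_\sigma(x)=(\sigma_x,e_\sigma)/\sqrt2$, where the vectors $e_\sigma$, $\sigma\in\{-1,1\}^P$, are orthonormal. Under correct specification, the sample mean of the second block identifies $\sigma$ except with probability $16/n$, so $\cW_n\le64/n$ for all $P$. For uniform $x$ and $y=(\sigma_x,0)$, the best approximation is $f_\sigma$, so $\cS_n\ge1/4$ whenever $P\ge2n$.

\section{Learning Rates of Convex Spaces and Regularization Networks}

For kernels, Theorem \ref{converse} can be improved. In the next two subsections, $K$ is a continuous matrix-valued reproducing kernel with $\|K(x,x)\|_2\le1$, and $\cH$ is the unit ball of its reproducing kernel Hilbert space $\cH_K$. The regularization network is
$$
f_{\bz,\lambda}=\arg\min_{f\in\cH_K}\frac1n\sum_{i=1}^n\|f(x_i)-y_i\|_2^2+\lambda\|f\|_K^2.
$$

\subsection{Error Decomposition}

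Let $K_x:Y\to\cH_K$ be the adjoint of evaluation at $x$. For a sequence $\bx=(x_j)$ of at most $n+1$ points, put
$$
T=n\lambda I+\sum_jK_{x_j}K_{x_j}^*,\qquad H_j=K_{x_j}^*T^{-1}K_{x_j},\qquad\ell_j=\|H_j\|_2,\qquad\alpha(\bx)=\sum_j\ell_j.
$$
Let $\alpha_\lambda$ be the supremum of $\alpha(\bx)$. Since $\ell_j\le\min(1,1/(n\lambda))$, we have $\alpha_\lambda\le2/\lambda$. The following proof is a leave-one-out argument in the manner of \cite{MR,Zhang}.

\begin{lemma}\label{loo}
If $n\lambda\ge8$, then for every $\rho$,
$$
\bE\,\cE(f_{\bz,\lambda})-\cE(f_\cH)\le\lambda+\frac{54\alpha_\lambda}n.
$$
Moreover, $\Gamma_n\le4\lambda+\alpha_\lambda/(4n)$.
\end{lemma}
\begin{proof}
Draw $n+1$ samples. Let $g$ minimize $\sum_{j=0}^n\|g(x_j)-y_j\|_2^2+n\lambda\|g\|_K^2$, and let $g_j$ be the minimizer when the $j$-th sample is left out. Then $g_j$ also solves the full problem with $y_j$ replaced by $g_j(x_j)$. By linearity,
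$$
y_j-g(x_j)=(I-H_j)(y_j-g_j(x_j)).
$$
As $\ell_j\le1/8$, we have $(1-\ell_j)^{-2}\le1+3\ell_j$. Put $\delta_j=\|g(x_j)-f_\cH(x_j)\|_2^2$. Then $\|y_j-g(x_j)\|_2^2\le18+2\delta_j$, and so
$$
\|y_j-g_j(x_j)\|_2^2\le\|y_j-g(x_j)\|_2^2+\delta_j+54\ell_j.
$$
Expanding the quadratic objective around its minimizer $g$ yields
$$
\sum_j\bigl(\|y_j-g(x_j)\|_2^2+\delta_j\bigr)\le\sum_j\|y_j-f_\cH(x_j)\|_2^2+n\lambda.
$$
We combine the two inequalities, take expectations and divide by $n+1$ to get the first claim.

For the second, put $\zeta=\sum_j\sigma_jK_{x_j}u_j$. Since $\|h\|_K\le2$ for $h\in\cH-f_0$, the sum in (\ref{offset}) is at most
$$
4n\lambda+\langle\zeta,h\rangle_K-\langle Th,h\rangle_K\le4n\lambda+\tfrac14\langle T^{-1}\zeta,\zeta\rangle_K.
$$
Finally, $\bE\langle T^{-1}\zeta,\zeta\rangle_K=\sum_j\langle H_ju_j,u_j\rangle\le\alpha_\lambda$.
\end{proof}

\subsection{Sampling Error}

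To bound $\alpha_\lambda$ by the well-specified error, we need a bounded substitute for isotropic Gaussian noise.

\begin{lemma}\label{channel}
There are probability measures $Q_v$ on the unit ball of $\bR^r$, indexed by $\|v\|_2\le1/4$, such that $Q_v$ has mean $v$ and $\KL(Q_v\|Q_{v'})\le16r\|v-v'\|_2^2$.
\end{lemma}
\begin{proof}
Let $G$ be a centered Gaussian vector with covariance $I/(8r)$, let $\Pi$ be the projection onto the unit ball, and put $\psi(w)=\bE\,\Pi(w+G)$. The map $\Pi$ is monotone, and $\|G\|_2\le1/2$ with probability at least $1/2$. Hence
$$
\langle\psi(w)-\psi(w'),w-w'\rangle\ge\tfrac12\|w-w'\|_2^2\qquad\mbox{for }\|w\|_2,\|w'\|_2\le\tfrac12.
$$
The map $\psi$ is continuous and commutes with orthogonal transformations. So each $v$ with $\|v\|_2\le1/4$ equals $\psi(w)$ for a unique $w$ with $\|w\|_2\le1/2$, and $\|w-w'\|_2\le2\|v-v'\|_2$. Let $Q_v$ be the law of $\Pi(w+G)$. By data processing, $\KL(Q_v\|Q_{v'})\le4r\|w-w'\|_2^2$.
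\end{proof}

\begin{theorem}\label{kernelconverse}
Let $\alpha=\alpha(\bx)$, and let $d\ge1$ be an integer with $d\min(m,d)\le\alpha/4$. Then
$$
\cW_N\ge\frac d{8400N}\quad\mbox{for all }N\ge\frac{2d^2}{\alpha\lambda}.
$$
\end{theorem}
\begin{proof}
We ignore indices with $\ell_j=0$. Let $u_j$ be a unit eigenvector of $H_j$ for the eigenvalue $\ell_j$, and set $\phi_j=\ell_j^{-1/2}T^{-1}K_{x_j}u_j$. Then
\begin{equation}\label{phi}
\phi_j(x_j)=\sqrt{\ell_j}\,u_j,\qquad\sum_i\|\phi_j(x_i)\|_2^2+n\lambda\|\phi_j\|_K^2=\langle T\phi_j,\phi_j\rangle_K=1.
\end{equation}
Hence the numbers $v_j=\sum_i\ell_i\|\phi_i(x_j)\|_2^2$ sum to at most $\alpha$. It follows that the set
$$
J=\{j:\ell_j\ge v_j/4,\ \ell_j\ge\alpha/(8n)\}
$$
satisfies $\sum_{j\in J}\ell_j\ge\alpha/2$.

Select each $j\in J$ independently with probability $4d\ell_j/\alpha\le1$. The expected number of selected indices is at least $2d$. For a selected $j$, the sum of $\|\phi_i(x_j)\|_2^2$ over the other selected $i$ has mean at most $4dv_j/\alpha\le16d\ell_j/\alpha$. By Markov's inequality, as in Theorem \ref{converse}, there is $I\subseteq J$ with $|I|=d$ and
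\begin{equation}\label{leak}
\sum_{i\in I\setminus\{j\}}\|\phi_i(x_j)\|_2^2\le\frac{32d\ell_j}\alpha\le\frac{8\ell_j}{\min(m,d)},\qquad j\in I.
\end{equation}

Put $Z=\sum_{j\in I}\ell_j^{-1}\le8dn/\alpha$, $w_j=\ell_j^{-1}/Z$, $\tau^2=Z/(4200N)$ and $g_\theta=\tau\sum_{i\in I}\theta_i\phi_i$. By (\ref{phi}) and the assumption on $N$, the average of $\|g_\theta\|_K^2$ over $\theta\in\{-1,1\}^I$ is
$$
\tau^2\sum_{i\in I}\|\phi_i\|_K^2\le\frac{\tau^2d}{n\lambda}\le\frac1{1024}.
$$
So $\Theta=\{\theta:\|g_\theta\|_K\le1/8\}$ contains at least $15/16$ of the cube, and $\tau\sqrt{\ell_j}\le\tau\|\phi_j\|_K\le1/32$. For $\theta\in\Theta$, write
$$
g_\theta(x_j)=\tau\sqrt{\ell_j}\,\theta_ju_j+e_j(\theta).
$$
Then $\|e_j(\theta)\|_2\le1/4$. Also, $e_j(\theta)$ lies in the span $Y_j$ of the vectors $\phi_i(x_j)$, $i\in I$, whose dimension is at most $\min(m,d)$.

Define $\rho_\theta$ as follows. With probability $w_j$, return $x_j$ and $y=su_j+y'$. Here $s$ is a sign with mean $\tau\sqrt{\ell_j}\theta_j$, and $y'$ is drawn independently from the measure $Q_{e_j(\theta)}$ on $Y_j$. Then (\ref{bounded}) holds, and the regression function is $g_\theta\in\cH$. By (\ref{signs}), Lemma \ref{channel} and (\ref{leak}), the sum in (\ref{klcond}) is at most
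$$
\sum_{j\in I}w_j\Bigl(\frac{16}3+512\Bigr)\tau^2\ell_j\le\frac d{8N}.
$$
We apply Lemma \ref{assouad} with $\psi_j(\theta)=\sqrt{w_j}g_\theta(x_j)$ and $\delta^2=4\tau^2/Z=1/(1050N)$.
\end{proof}

\subsection{Extremal Examples}

We first give the example for general convex spaces.

\begin{prop}\label{convexexample}
Let $0<a\le1$, $D\ge1$ and $n\ge1$. There is a hypothesis space with $2n+1$ tasks such that $\cW_N\le20DN^{-a}$ for all $N$, while $\cS_n\ge\frac14\min\{1,(D^2n^{-a})^{1/(4-3a)}\}$.
\end{prop}
\begin{proof}
Put $\gamma=\frac12\min\{1,(D^2n^{-a})^{1/(4-3a)}\}$, $\beta^2=(1-\gamma)/\gamma$, $P=2n$ and $X=\{1,\dots,P\}$. Let $\cH$ consist of the functions
$$
f_\theta(x)=\bigl(\theta_x,\ \beta\theta/\sqrt P\bigr)\in\bR\times\bR^P,\qquad\theta\in[-\gamma,\gamma]^P.
$$
They satisfy $\|f_\theta(x)\|_2^2\le\gamma$.

Suppose $f_\rho=f_\theta$ and $\rho_X=\mu$. The sample mean $\bar y$ of the second block estimates $\beta\theta/\sqrt P$ with mean squared error at most $4/N$. Predicting zero for the first task costs at most $\gamma^2$. Alternatively, put $k=\sqrt P/\beta\le2\sqrt{\gamma n}$. At a point with $\mu(x)\ge1/k$, predict the sum of the first outputs observed at $x$, divided by $N\mu(x)$. There are at most $k$ such points, and each contributes at most $4/N$. At the other points, predict $\sqrt P\,\bar y_x/\beta$. Together they contribute at most $\frac1k\cdot\frac P{\beta^2}\cdot\frac4N=\frac{4k}N$. Thus
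$$
\cW_N\le\frac4N+\min\Bigl\{\gamma^2,\frac{16\sqrt{\gamma n}}N\Bigr\}\le\frac4N+16\gamma^{(4-3a)/2}n^{a/2}N^{-a}\le20DN^{-a}.
$$

Now let $x$ be uniform and $y=(\sigma_x,0)$. Then $\cE(f_\theta)=\frac1P\sum_x((\theta_x-\sigma_x)^2+\beta^2\theta_x^2)$, so $f_\cH=f_{\gamma\sigma}$. Also $\|f_\theta\|_\rho^2=\|\theta\|_2^2/(\gamma P)$. When $\sigma$ is uniformly random, at least $P/2$ of its entries remain uniform given the data. The Bayes risk for $f_\cH$ is therefore at least $\gamma/2$.
\end{proof}

In this example, every input shows the whole vector $\theta$. With fewer tasks, each input can show only a few linear measurements of $\theta$, and these have to work for every marginal. We choose them at random, using three facts about a matrix $G$ with independent standard Gaussian entries \cite{DS,Gordon}.
\begin{enumerate}
\item If $G$ is $P\times p$ with $p\le P/16$, then $\frac14I\preceq G^TG/P\preceq4I$ with probability at least $1-2e^{-P/32}$.
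\item If $G$ has $k$ rows and $M$ is fixed, then $\bE\|GM\|_2\le\sqrt k\|M\|_2+\|M\|_F$.
\item A function of $G$ that is $L$-Lipschitz for $\|\cdot\|_F$ has variance at most $L^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
\end{enumerate}

\begin{lemma}\label{design}
For all $m,p\ge1$, there are a finite set $X$ and matrices $F_x\in\bR^{m\times p}$, $x\in X$, with first rows $r_x^T$, that have the following properties. For uniform $x$, the matrices $\Sigma_0=\bE\,r_xr_x^T$ and $\Sigma=\bE F_x^TF_x$ satisfy
\begin{equation}\label{spectra}
\tfrac14I\preceq\Sigma_0\preceq4I,\qquad\Sigma_0\preceq\Sigma\preceq8I,\qquad\max_x\|F_x\|_2^2\le136p.
\end{equation}
Every hypothesis space consisting of functions $f_\theta(x)=F_x\theta$ has $\cW_N\le C\max(p/m,\sqrt p)/N$ for all $N$.
\end{lemma}
\begin{proof}
As in the previous proof, the direct estimate $(N\mu(x))^{-1}\sum_{i:x_i=x}y_i$ at a point $x$ contributes at most $4/N$ to the error. Put $q=\min(m-1,\lfloor\sqrt p\rfloor)$, and let $q_0$ be a large absolute constant. If $q<q_0$, take $X=\{1,\dots,p\}$, $r_x=\sqrt p\,e_x$, and let the other rows vanish. The direct estimate gives $\cW_N\le4p/N$, which suffices.

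Suppose $q\ge q_0$. Put $k=\lceil16p/q\rceil\ge q$, $P=kq\in[16p,17p]$ and $X=\{1,\dots,P\}$. The matrix $F_x$ will consist of the row $r_x^T$, a block $\Phi_x\in\bR^{q\times p}$, and zero rows. Below, $U$ and $V$ range over the $k$-element subsets of $X$, of which there are at most $(eq)^k\le e^{k^2}$.

Draw the entries of the $\Phi_x$ independently from $N(0,1/q)$. For large $q_0$ we have $2(eq)^ke^{-kq/32}<1$. By the first fact, we can fix the $\Phi_x$ so that
$$
\tfrac14I\preceq G_U:=\frac1k\sum_{x\in U}\Phi_x^T\Phi_x\preceq4I\quad\mbox{for all }U.
$$
For $x\in U$, set $M_{U,x}=G_U^{-1}\Phi_x^T$. Then
\begin{equation}\label{frame}
\frac1k\sum_{x\in U}M_{U,x}\Phi_x=I,\qquad\frac1k\sum_{x\in U}M_{U,x}M_{U,x}^T=G_U^{-1}\preceq4I.
\end{equation}
In particular, $\|M_{U,x}\|_2^2\le4k$ and $\|M_{U,x}\|_F^2\le4kq\le4k^2$.

Next draw independent standard Gaussian vectors $r_x$, and let $R_V$ have the rows $r_x^T$, $x\in V$. By the second and third facts, $\bE\|R_VM_{U,x}\|_2^2\le20k^2$. Hence
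$$
\Psi_{U,V}=\Bigl(\frac1k\sum_{x\in U}\|R_VM_{U,x}\|_2^2\Bigr)^{1/2}
$$
has mean at most $5k$. It is a seminorm of $R_V$, and by (\ref{frame}) it is at most $2\|R_V\|_F$. So it exceeds $11k$ with probability at most $e^{-9k^2/2}$. By a union bound, we can fix the $r_x$ so that $\Psi_{U,V}\le11k$ for all $U,V$ and $\frac14I\preceq\Sigma_0\preceq4I$. The rest of (\ref{spectra}) follows, since $\Sigma-\Sigma_0$ is the average of the $G_U$ and $\|F_x\|_2^2\le P\|\Sigma\|_2$. With the notation $\|\theta\|_V^2=\frac1k\sum_{x\in V}\|F_x\theta\|_2^2=\frac1k\|R_V\theta\|_2^2+\theta^TG_V\theta$, we also have
\begin{equation}\label{variance}
\frac1k\sum_{x\in U}\ \max_{\|\xi\|_2\le2}\|M_{U,x}\xi\|_V^2\le4(121k+16k)=548k.
\end{equation}

It remains to give the algorithm. Let $t$ be the $k$-th largest mass of the marginal $\mu$. At the points with $\mu(x)>t$ use the direct estimate, at a total cost of at most $4k/N$. If $t=0$, we are done. Otherwise, write $\min(\mu(x),t)=\omega\nu(x)$ with a probability vector $\nu$. As $\nu\le1/k$, it is a mixture of uniform measures on $k$-element sets. That is, $\nu(x)=\frac1k\bE_U1_{x\in U}$ for a random set $U$. Let $y_i'$ be the block of $y_i$ that corresponds to $\Phi_{x_i}$, and define
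$$
B(x)=\frac1{k\mu(x)}\bE_U\bigl[1_{x\in U}M_{U,x}\bigr],\qquad\hat\theta=\frac1N\sum_{i=1}^NB(x_i)y_i'.
$$
By (\ref{frame}), $\hat\theta$ is unbiased. Predict $F_x\hat\theta$ at the remaining points, where $\mu=\omega\nu$. If $V$ is an independent copy of $U$, these points contribute at most
$$
\frac\omega N\bE_V\sum_x\mu(x)\max_{\|\xi\|_2\le2}\|B(x)\xi\|_V^2
\le\frac1N\bE_{U,V}\frac1k\sum_{x\in U}\frac{\omega\nu(x)}{\mu(x)}\max_{\|\xi\|_2\le2}\|M_{U,x}\xi\|_V^2\le\frac{548k}N.
$$
Here we used the Cauchy--Schwarz inequality, $\omega\nu\le\mu$ and (\ref{variance}). Since $k\le C\max(p/m,\sqrt p)$, the proof is complete.
\end{proof}

For $1/2\le a\le1$ and $D\ge1$, set
\begin{equation}\label{rate}
\eps_{n,m}=\min\Bigl\{\frac{Dm^{2a-1}}{n^a},\ \Bigl(\frac{D^2}n\Bigr)^{\frac1{3-2a}},\ \frac1{\sqrt n}\Bigr\}.
\end{equation}
Observe that $n\eps_{n,m}\ge1$.

\begin{prop}\label{kernelexample}
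For all $n,m\ge1$ there is a kernel with $m$ tasks and $\|K(x,x)\|_2\le1$ whose unit ball satisfies $\cW_N\le CDN^{-a}$ for all $N$, while $\min(\cS_n,\cA_n)\ge c\,\eps_{n,m}$. Moreover, for some $\rho$ with $\|f_\rho\|_K\le1$,
$$
\inf_{\lambda>0}\bE\|f_{\bz,\lambda}-f_\rho\|_\rho^2\ge c\,\eps_{n,m}.
$$
\end{prop}
\begin{proof}
Write $\eps=\eps_{n,m}$ and apply Lemma \ref{design} with $p=\lceil n\eps\rceil\le2n\eps\le2\sqrt n$. Let $b=c_0/\sqrt n$ with a small absolute constant $c_0$, and put $R=16b\sqrt p$ and $K(x,x')=R^2F_xF_{x'}^T$. The unit ball is $\{f_\theta:\|\theta\|_2\le R\}$. By (\ref{spectra}),
$$
\kappa:=\max_x\|K(x,x)\|_2^{1/2}\le Cc_0\sqrt n\,\eps\le1.
$$

{\it The well-specified error.} Dropping the quadratic term in (\ref{offset}) gives $\Gamma_N\le\kappa/\sqrt N$. By Theorem \ref{upper} and Lemma \ref{design}, with $k=\max(n\eps/m,\sqrt{n\eps})$,
$$
\cW_N\le C\min\Bigl\{\frac kN,\frac{\sqrt n\,\eps}{\sqrt N}\Bigr\}\le Ck^{2a-1}(\sqrt n\,\eps)^{2-2a}N^{-a}.
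$$
The factor $k^{2a-1}(\sqrt n\,\eps)^{2-2a}$ equals $n^am^{1-2a}\eps$ or $\sqrt n\,\eps^{3/2-a}$. Both are at most $D$ by (\ref{rate}).

{\it The sampling and agnostic errors.} Let $\eta$ be uniform on $\{-b,b\}^p$. Given $\eta$, let $x$ be uniform and $y=(s,0,\dots,0)$, where $s$ is a sign with mean $\langle r_x,\eta\rangle\in[-1/16,1/16]$. The orthogonal projection of $f_\rho$ onto $\{f_\theta:\theta\in\bR^p\}$ has $\theta=\Sigma^{-1}\Sigma_0\eta$. As $\|\theta\|_2\le16\|\eta\|_2=R$, this projection is $f_\cH$. The linear map $\eta\mapsto f_{\Sigma^{-1}\Sigma_0\eta}$ satisfies
$$
\|f_{\Sigma^{-1}\Sigma_0\eta}\|_\rho^2=\|\Sigma^{-1/2}\Sigma_0\eta\|_2^2\ge\|\eta\|_2^2/128\quad\mbox{on all of }\bR^p.
$$
By (\ref{signs}), (\ref{spectra}) and Pinsker's inequality, flipping one entry of $\eta$ changes the law of $\bz$ by at most $4c_0$ in total variation. So $\bar\eta=\bE[\eta|\bz]$ has $\bE|\bar\eta_i|\le4c_0b$, and $\bE\|\bar\eta\|_2^2\le4c_0pb^2$. The Bayes risk for $f_\cH$ is at least $\bE\|\eta-\bar\eta\|_2^2/128$, which gives $\cS_n\ge(1-4c_0)pb^2/128\ge c\eps$. Next, every algorithm satisfies
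$$
\bE\,\cE(f_\bz)\ge1-\bE\,\bar\eta^T\Sigma_0\bar\eta\ge1-16c_0pb^2,
$$
whereas $\cE(f_\cH)=1-\|f_\cH\|_\rho^2\le1-pb^2/128$. For small $c_0$ this gives $\cA_n\ge c\eps$.

{\it The regularization network.} Fix $\eta\in\{-b,b\}^p$. Let $x$ be uniform and $y=F_x\eta+(s,0,\dots,0)$, with an independent uniform sign $s$. Denote the empirical versions of $\Sigma,\Sigma_0$ by $\hat\Sigma,\hat\Sigma_0$, and put $t=\lambda/R^2$. Then $f_{\bz,\lambda}=f_{\hat\theta}$, where
$$
\hat\theta-\eta=(\hat\Sigma+tI)^{-1}\Bigl(\frac1n\sum_is_ir_{x_i}-t\eta\Bigr),\qquad
\bE\bigl[\|\hat\theta-\eta\|_2^2\,\big|\,\bx\bigr]\ge\frac{\tr\hat\Sigma_0/n+t^2pb^2}{(\|\hat\Sigma\|_2+t)^2}.
$$
The variable $\tr\hat\Sigma_0$ is at most $136p$ and has mean at least $p/4$. It is therefore at least $p/8$ with probability at least $1/1088$. Also $\bE\|\hat\Sigma-\Sigma\|_F^2\le136p\,\tr\Sigma/n\le C$. By Markov's inequality, $\tr\hat\Sigma_0\ge p/8$ and $\|\hat\Sigma\|_2\le C$ hold together with probability at least $c$. On this event, the displayed fraction is at least $cp/n\ge c\eps$ for all $t>0$. Since $\Sigma\succeq\frac14I$, the last claim follows.
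\end{proof}

\subsection{Ultimate Learning Rates}

We can now state the two main results.

\begin{theorem}\label{mainconvex}
Let $0<a\le1$ and $D\ge1$. If a hypothesis space with $m$ tasks satisfies $\cW_N\le DN^{-a}$ for all $N$, then for all $n$,
\begin{equation}\label{law1}
\max(\cS_n,\cA_n)\le C\Bigl(\frac{D^2}{n^a}\Bigr)^{\frac1{4-3a}}.
\end{equation}
If $a=1$, then
\begin{equation}\label{law2}
\max(\cS_n,\cA_n)\le C\,\frac{D\min(m,D)}n.
\end{equation}
Up to absolute constants in the hypothesis and the conclusion, (\ref{law1}) is optimal for $\cS_n$ when $m>2n$ and $n^a\ge D^2$, and (\ref{law2}) is optimal for both errors when $n\ge D^2\min(m,D)^2$.
\end{theorem}
\begin{proof}
By Theorem \ref{upper}, it suffices to bound $\Gamma_n$. Suppose $\Gamma_n>2\eps$, and use Theorem \ref{converse} with $N=\lceil d/\eps^2\rceil\le2d/\eps^2$. We get $d\le800DN^{1-a}$, and hence $d^a\le1600D\eps^{2a-2}$. Since $d\ge\sqrt{n\eps}/24$, it follows that $\eps^{4-3a}\le CD^2n^{-a}$. This proves (\ref{law1}).

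For (\ref{law2}), it remains to show $\Gamma_n\le CmD/n$. Fix $x_1,\dots,x_n$. Let $V\subseteq Y^n$ be the linear space parallel to the affine hull of $\{(f(x_i))_i:f\in\cH\}$, and let $d=\dim V$. Maximizing over all of $V$, we see that the expectation in (\ref{offset}) is at most
$$
\frac1{4n}\bE\|\Pi_V(\sigma_iu_i)_i\|_2^2\le\frac d{4n},
$$
where $\Pi_V$ is the orthogonal projection. To bound $d$, let $\mu$ be the empirical measure of the $x_i$, and let $h_1,\dots,h_d$ be an orthonormal basis of $V$ in $L^2(\mu)$. Choose $f_1\in\cH$ whose restriction lies in the relative interior of the above set. Put $b^2=1/(512mN)$ and $e_\theta=b\sum_l\theta_lh_l$ for $\theta\in\{-1,1\}^d$. For large $N$, each $f_1+e_\theta$ is the restriction of a member of $\cH$, and $\|e_\theta(x_i)\|_2\le1/4$. Draw $x$ from $\mu$ and $y-f_1(x)$ from $Q_{e_\theta(x)}$. Lemma \ref{channel} gives (\ref{klcond}). Lemma \ref{assouad} with $\psi_l(\theta)=b\theta_l$ and Bessel's inequality give $\cW_N\ge d/(1024mN)$. Thus $d\le1024mD$.

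Optimality follows from Propositions \ref{convexexample} and \ref{kernelexample}, after adding zero tasks if necessary.
\end{proof}

\begin{theorem}\label{mainkernel}
Let $1/2\le a\le1$ and $D\ge1$. Assume that
\begin{itemize}
\item $K$ is a continuous $m\times m$ matrix-valued reproducing kernel with $\|K(x,x)\|_2\le1$,
\item the unit ball $\cH$ of $\cH_K$ satisfies $\cW_N\le DN^{-a}$ for all $N$.
\end{itemize}
There is an absolute constant $C_0$ such that, for $\lambda=C_0\eps_{n,m}$ and every $\rho$,
$$
\bE\,\cE(f_{\bz,\lambda})-\cE(f_\cH)\le C\min\Bigl\{\frac{Dm^{2a-1}}{n^a},\ \Bigl(\frac{D^2}n\Bigr)^{\frac1{3-2a}},\ \frac1{\sqrt n}\Bigr\}.
$$
The same bound holds for $\cS_n$. Up to absolute constants in the hypothesis and the conclusion, no algorithm improves either bound, for any $a,D,m,n$. For the regularization network, the bound is optimal even when $f_\rho\in\cH$.
\end{theorem}
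\begin{proof}
We claim that $\alpha(\bx)\ge n\lambda\ge8$ forces $\lambda\le C\eps_{n,m}$. First, $\alpha(\bx)\le2/\lambda$ gives $\lambda\le\sqrt{2/n}$. Next, Theorem \ref{kernelconverse} applies with
$$
d=\max\Bigl\{\Bigl\lfloor\frac{\sqrt{n\lambda}}2\Bigr\rfloor,\Bigl\lfloor\frac{n\lambda}{4m}\Bigr\rfloor\Bigr\}\ge\max\Bigl\{\frac{\sqrt{n\lambda}}4,\frac{n\lambda}{8m}\Bigr\},\qquad N=\Bigl\lceil\frac{2d^2}{n\lambda^2}\Bigr\rceil.
$$
If $N=1$, then $d\le8400$ because $\cW_1\le1$, and so $\lambda\le C/n\le C\eps_{n,m}$. Otherwise $N\le4d^2/(n\lambda^2)$, and the inequality $d\le8400DN^{1-a}$ yields
$$
d^{2a-1}\le CD(n\lambda^2)^{a-1}.
$$
Substituting the two lower bounds on $d$, we obtain $\lambda^{3/2-a}\le CD/\sqrt n$ and $\lambda\le CDm^{2a-1}n^{-a}$. The claim is proved.

For large $C_0$, the choice $\lambda=C_0\eps_{n,m}$ therefore ensures $n\lambda\ge8$ and $\alpha_\lambda\le n\lambda$. Lemma \ref{loo} and Theorem \ref{upper} give the upper bounds. The lower bounds are Proposition \ref{kernelexample}.
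\end{proof}

Theorem \ref{mainkernel} gives an exact form to the effect of the number of tasks suggested in \cite{GZ}. Take $D=1$ and $1/2<a<1$. Relative to the optimal well-specified rate, the regularization network can lose the factor $m^{2a-1}$. The loss grows until $m$ reaches $n^{(1-a)/(3-2a)}$, and further tasks do no more harm. For instance, the rate $n^{-3/4}$ may deteriorate to $n^{-2/3}$, but never beyond.

The saturation relies on the Euclidean ball in (\ref{bounded}), which lets the noise concentrate on a few tasks. It disappears if the well-specified error is defined only over outputs in a cube. To see this, let $X=\{1,\dots,P\}$, $m=2P$ and $\|y\|_\infty\le2$, and average the error over the tasks. For $\theta\in[-1,1]^P$, let each of the first $P$ tasks equal $\theta_x$, and let task $P+j$ be the constant $\theta_j$. Sample means of the constant tasks give the well-specified rate $4/n$. If the outputs of these tasks are replaced by zero, then the argument of Proposition \ref{kernelexample} gives a sampling error of at least $cm/n$ for $n\ge m$.

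Two questions about general convex spaces with $a<1$ are not settled here. The exponent in (\ref{law1}) has been shown to be optimal for $\cS_n$, but it may be improvable for $\cA_n$. We have also not determined the joint dependence on $m$ and $n$ in that case when $m\le2n$.

\end{document}
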